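# Algorithmic Stability and the Optimal Rate of Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A meta-learner sees $n$ tasks with $m$ examples each. On a new task from the same environment it should do as well as the best of $K$ uniformly $\beta$-stable algorithms. Existing distribution-free bounds for this problem contain a term such as $\sqrt{\ln K/n}$, which does not decrease with $m$. We show that the minimax excess over the best expected leave-one-out error is of order $(m^{-1/2}+\beta)\sqrt{\ln K/n}$, for $n\ge\ln K$ and large $K$. No relation between the tasks is assumed. We also find the optimal rate for the square loss and allow unequal sample sizes. For learning the kernel of regularized least squares regression we obtain the dimension-free rate $1/\sqrt{nm}$.

## 1 Introduction

We study how much a past task is worth to a learner. Without assumptions on the relatedness of tasks, the usual analysis counts each task as one observation, however many examples it supplies. We show that a learner who competes with uniformly $\beta$-stable algorithms can count each task as $\min\{m,\beta^{-2}\}$ observations, and that this is optimal.

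**Meta-Learning.** We use the model of Baxter [3] in the form given by Maurer [16]. A task is a distribution $D$ of examples, and an environment $\mathcal E$ is a distribution of tasks. A meta-algorithm $\mathbf A$ receives a meta-sample $\mathbf S=(S_1,\dots,S_n)$, consisting of $m$ examples from each of $n$ independent tasks, and returns a learning algorithm $\mathbf A(\mathbf S)$. Write $R(c,D)$ for the risk of a hypothesis $c$. A learning algorithm $A$ is judged by its transfer risk with $m$ or $m-1$ training examples,

$$\mathbf R(A,\mathcal E)=E_{D\sim\mathcal E}E_{S\sim D^m}R(A(S),D),\qquad \mathbf R^-(A,\mathcal E)=E_{D\sim\mathcal E}E_{S\sim D^{m-1}}R(A(S),D).$$

The second quantity is the expected leave-one-out error. For a uniformly $\beta$-stable algorithm the two differ by at most $\beta$.

Let $\mathbf H$ be a set of $K$ such algorithms and put

$$L=\frac{\ln K}{n+1}.$$

Maurer's method treats each sample as a data point and each algorithm as a hypothesis. It selects a member of $\mathbf H$ whose transfer risk is within $O(\sqrt L+\beta)$ of the best. No selection rule can improve the term $\sqrt L$: if the tasks are point masses and the algorithms are constant, selection is ordinary learning from $n$ examples. Such terms are often regarded as the price of an arbitrary environment (see [8], [19]). But a meta-algorithm need not return a member of $\mathbf H$, so this argument leaves the optimal rate undetermined.

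**The Method.** Our meta-algorithm learns a prior $\pi$ on $\mathbf H$. On the new task it converts $\pi$ to a posterior $\rho$, using the leave-one-out errors and an inverse temperature $\eta$. We prove that the expected excess risk over any $A_*\in\mathbf H$ is at most

$$\frac1\eta\,E\ln\frac{\rho(A_*)}{\pi(A_*)}+C\eta\Big(\frac1m+\beta^2\Big),$$

provided $\eta\beta$ is small. If each posterior is used to update the prior, the first term telescopes across tasks and averages to $O(L/\eta)$. The first term then depends only on the number of tasks, and the second only on what happens within a task. Optimizing $\eta$ multiplies the two effects.

**Results.** Define

$$\varphi(L)=\big(m^{-1/2}+\beta\big)\sqrt L+\beta L,\qquad \varphi_2(L)=\min\Big\{L,\ \frac Lm+\beta\sqrt L+\beta L\Big\}.$$

Throughout, $C$, $c_0$ and $K_0$ are positive absolute constants, and the value of $C$ may change between occurrences.

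**Theorem 1** *Let $n\ge0$ and $m\ge2$. Let $\mathbf H$ consist of $K\ge2$ algorithms that are uniformly $\beta$-stable for a loss with values in $[0,1]$. There is a meta-algorithm such that, for every environment,*

$$E_{\mathbf S}\,\mathbf R(\mathbf A(\mathbf S),\mathcal E)-\min_{A\in\mathbf H}\mathbf R^-(A,\mathcal E)\le C\varphi(L).\tag{1}$$

*For the square loss, $\varphi$ can be replaced by $\varphi_2$. For any $\delta\in(0,1)$, both bounds can also be achieved with probability $1-\delta$ in $\mathbf S$, with $L$ replaced by $\ln(K(n+2))\ln(e/\delta)/(n+1)$.*

The next theorem applies to all meta-algorithms, whatever learning algorithms they return.

**Theorem 2** *Let $n\ge0$, $m\ge2$, $0\le\beta\le1$ and $K\ge\max\{m^2,K_0\}$. Put $\Phi=\varphi(L)$ for the absolute loss and $\Phi=\varphi_2(L)$ for the square loss. For either loss, and for each of the following statements, there are $K$ uniformly $\beta$-stable algorithms such that every meta-algorithm satisfies the statement in some environment.*

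1. *If $L\le1$, the left side of (1) is at least $c_0\Phi$.*
2. *If $L>1$, it is at least $c_0\min\{1,\Phi\}/\ln m$.*
3. *If $K\beta^2\ge K_0$ and $\mathbf R^-$ is replaced by $\mathbf R$, it is at least $c_0\beta$.*

For $L\le1$ and these values of $K$, the minimax excess risk is thus determined up to constants.

| Benchmark | Bounded loss | Square loss |
|---|---|---|
| $\min_{\mathbf H}\mathbf R^-$ | $(m^{-1/2}+\beta)\sqrt L$ | $L/m+\min\{L,\beta\sqrt L\}$ |
| $\min_{\mathbf H}\mathbf R$ | $\sqrt{L/m}+\beta$ | $L/m+\beta$ |

Of the two terms in $\sqrt L+\beta$, the second is optimal and the first is too large by a factor $\sqrt m$. The first row shows that stability is needed for the gain. At $\beta=1$ the sample size $m$ does not help at all.

The phenomenon also occurs in infinite dimension. In section 7 we define a set $\mathcal W$ of kernels on a Hilbert space. It contains every kernel that Maurer's CP-Regression can produce, for any primer algorithm and mixture parameter. Let $A_W$ denote regularized least squares regression with kernel $W$ and regularization parameter $\lambda\in(0,1]$.

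**Theorem 3** *There is a meta-algorithm such that, for every environment with inputs in the unit ball and outputs in $[0,1]$,*

$$E_{\mathbf S}\,\mathbf R(\mathbf A(\mathbf S),\mathcal E)\le\inf_{W\in\mathcal W}\mathbf R^-(A_W,\mathcal E)+\frac{C\lambda^{-6}}{\sqrt{(n+1)m}}.$$

The upper bounds extend to sample sizes that vary and depend on the task. This addresses the first of the two problems posed at the end of [16].

**Outline of the Paper.** Section 2 fixes notation. Section 3 treats a single task. Sections 4 and 5 prove Theorems 1 and 2. Section 6 discusses earlier work and the origin of the techniques, and section 7 proves Theorem 3.

## 2 Definitions and Notation

**Losses and Algorithms.** All functions are assumed measurable. The loss of a hypothesis $c$ on an example $z\in Z$ is $l(c,z)$, and $R(c,D)=E_{z\sim D}\,l(c,z)$. Except in Theorem 3, the loss lies in $[0,1]$. For the absolute loss $|c(x)-y|$ and the square loss $(c(x)-y)^2$ we take $z=(x,y)$, with $y$ and $c(x)$ in $[0,1]$.

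The members of $\mathbf H$ are symmetric maps from samples to hypotheses. The algorithm $\mathbf A(\mathbf S)$ may be randomized, and its risk includes the expectation over its coins. For a convex loss the randomization can be replaced by averaging.

**Leave-One-Out Error.** For $S=(z_1,\dots,z_m)$ let $S^{\setminus i}$ be $S$ without $z_i$, and put

$$l_{loo}(A,S)=\frac1m\sum_i l(A(S^{\setminus i}),z_i),\qquad G(A,S,D)=\frac1m\sum_iR(A(S^{\setminus i}),D)-l_{loo}(A,S).$$

Then $E\,l_{loo}(A,S)=\mathbf R^-(A,\mathcal E)$ and $E_{S\sim D^m}G(A,S,D)=0$.

**Stability.** An algorithm is uniformly $\beta$-stable [4] if deleting one example from a sample of size $m$ or $m-1$ changes the loss at every $z$ by at most $\beta$. Replacing an example then changes it by at most $2\beta$. For the square loss the same bounds hold for the predictions, as one sees by subtracting the conditions for $y=0$ and $y=1$.

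**Unequal Sample Sizes.** In sections 3, 4 and 7 an environment may be any distribution of pairs $(D,m)$ with $m\ge2$. The expectations defining $\mathbf R$ and $\mathbf R^-$ then include $m$. We write $\beta_m\le1$ for the stability parameter at size $m$.

**Relative Entropy.** For distributions $\rho,\pi$ on a finite set and any function $h$, Jensen's inequality gives

$$\sum_a\rho(a)h(a)-KL(\rho\|\pi)\le\ln\sum_a\pi(a)e^{h(a)}.\tag{2}$$

## 3 Leave-One-Out Bounds

### 3.1 A Product Inequality

A product of conditional densities integrates to one if each factor conditions only on earlier variables. Leave-one-out factors condition on all the other variables. The next lemma shows that, under stability, their product still integrates to little more than one.

**Lemma 4** *Let $z_1,\dots,z_m$ be independent, and let $E_i$ denote expectation in $z_i$ alone. Let $g_1,\dots,g_m$ be bounded functions of $(z_1,\dots,z_m)$ such that changing one coordinate $j\ne i$ changes $g_i$ by at most $\gamma$. If $m\gamma\le1/12$, then*

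$$E\prod_{i=1}^m\frac{e^{g_i}}{E_ie^{g_i}}\le\exp(120\,m^2\gamma^2).$$

**Proof.** First let each $z_i$ be uniform on $\{1,\dots,N\}$. Take independent standard exponential variables $e_{i,a}$ for $i\le m$ and $a\le N$. For $z\in\{1,\dots,N\}^m$ define

$$T_{i,a}(z)=e_{i,a}\exp\big(-g_i(z_1,\dots,z_{i-1},a,z_{i+1},\dots,z_m)\big).$$

Call $z$ a *fixed point* if, for every $i$, the minimum of $T_{i,a}(z)$ over $a$ occurs at $a=z_i$. This has probability $N^{-m}\prod_i(e^{g_i}/E_ie^{g_i})(z)$. The quantity to be bounded is therefore the expected number of fixed points.

Condition on a given $z$ being a fixed point. Let $\Gamma_i$ be the logarithm of the ratio of the second smallest $T_{i,a}(z)$ to the smallest. The $\Gamma_i$ are still independent. The smallest value and the gap to the second smallest are independent exponential variables, and the gap has the smaller rate. Hence

$$P(\Gamma_i\le u)\le1-e^{-u}\le u\qquad(u\ge0).$$

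Suppose another fixed point differs from $z$ in exactly $d$ coordinates. For each such coordinate $i$, every $\ln T_{i,a}$ changes by at most $(d-1)\gamma$, while the minimizer changes. So $\Gamma_i\le2(d-1)\gamma$. For $d=1$ this has probability zero. With $x=2em\gamma<1/2$, the conditional probability of a second fixed point is at most

$$\sum_{d\ge2}\binom md(2d\gamma)^d\le\sum_{d\ge2}x^d\le2x^2.$$

The events "$z$ is the only fixed point" are disjoint, so

$$(1-2x^2)\sum_zP(z\text{ is a fixed point})\le1.$$

The claim follows from $(1-2x^2)^{-1}\le e^{4x^2}$ and $16e^2<120$.

In the general case draw $N$ independent copies of each $z_i$, apply the finite case to their indices, and take expectations. By symmetry this gives the stated inequality, evaluated at the first copies, with each $E_ie^{g_i}$ replaced by an average over the $N$ copies of $z_i$. Let $N\to\infty$ and use the law of large numbers and Fatou's lemma. ■

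### 3.2 Learning One Task from a Prior

Fix $\eta>0$ and a strictly positive distribution $\pi$ on $\mathbf H$. We define a posterior $\rho=\rho_{\pi,S}$, a learning algorithm $B_\pi$ and a penalty $\psi_m(\eta)$.

**Bounded Loss.** Suppose $\eta\beta_m\le1/24$. Put

$$\rho(A)\propto\pi(A)e^{-\eta\,l_{loo}(A,S)}.$$

The algorithm $B_\pi$ draws $A\sim\rho$ and a uniform index $i$, and returns $A(S^{\setminus i})$. The penalty is $\psi_m(\eta)=\eta/(8m)+480\eta\beta_m^2$.

**Square Loss.** Suppose that either $\eta\le1/25$, or both $\eta\le m/25$ and $\eta\beta_m\le1/288$. Write $c_{A,i}=A(S^{\setminus i})$ and $c_{\rho,i}=\sum_A\rho(A)c_{A,i}$. Let $\rho$ minimize the convex function $Q(\rho)+KL(\rho\|\pi)/\eta$, where

$$Q(\rho)=\frac1{2m}\sum_il(c_{\rho,i},z_i)+\frac12\sum_A\rho(A)\,l_{loo}(A,S).$$

The algorithm $B_\pi$ returns $\frac1m\sum_ic_{\rho,i}$. The penalty is $0$ if $\eta\le1/25$, and $34560\,\eta\beta_m^2$ otherwise.

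For either loss, if the conditions on $\eta$ fail, we put $\rho=\pi$, return any hypothesis and set $\psi_m(\eta)=1$.

**Proposition 5** *For every task $D$ and every $A_*\in\mathbf H$, with expectations over $S\sim D^m$,*

$$E\,R(B_\pi(S),D)\le E\,l_{loo}(A_*,S)+\frac1\eta E\ln\frac{\rho_{\pi,S}(A_*)}{\pi(A_*)}+\psi_m(\eta).$$

**Proof.** The claim is trivial when the conditions on $\eta$ fail. Otherwise write $Y=\ln(\rho(A_*)/\pi(A_*))$ and $KL=KL(\rho\|\pi)$.

*Bounded loss.* Fix $A$ and apply Lemma 4 to $g_i=-\frac\eta m\,l(A(S^{\setminus i}),z_i)$, with $\gamma=2\eta\beta_m/m$. Hoeffding's lemma gives

$$E_ie^{g_i}\le\exp\Big(-\frac\eta mR(A(S^{\setminus i}),D)+\frac{\eta^2}{8m^2}\Big),$$

so that

$$E\,e^{\eta G(A,S,D)}\le e^{\eta\psi_m(\eta)}.\tag{3}$$

By the definition of $\rho$,

$$\sum_A\rho(A)\,l_{loo}(A,S)=l_{loo}(A_*,S)+\frac{Y-KL}\eta.$$

The risk of $B_\pi$, given $S$, is this quantity plus $\sum_A\rho(A)G(A,S,D)$. By (2) it is at most

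$$l_{loo}(A_*,S)+\frac Y\eta+\frac1\eta\ln\sum_A\pi(A)e^{\eta G(A,S,D)}.$$

Take expectations, and use Jensen's inequality and (3).

*Square loss.* Fix $i$ and $z=(x,y)$. Abbreviate $c_A=c_{A,i}(x)$, $c_*=c_{A_*,i}(x)$ and $d_A=c_A-c_*$. For $A,B\in\mathbf H$ define

$$w_i^{AB}(z)=(c_A-y)(c_B-y)-(c_*-y)^2,\qquad v_i^{AB}(z)=\frac{d_A^2+d_B^2}4,$$

and put $s_i^{AB}=w_i^{AB}+v_i^{AB}$.

Dropping indices, we have $w=d_A(c_B-y)+d_B(c_*-y)$, so $w^2\le8v$. Since $v\le1/2$, also $s^2\le\frac{25}2v$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we obtain

$$E_ze^{-\theta s}\le1-\theta E_zw-\theta\big(1-\tfrac{25}2\theta\big)E_zv\le e^{-\theta E_zw}\qquad(0\le\theta\le2/25).\tag{4}$$

Define

$$H_{AB}=\frac1m\sum_i\big(E_zw_i^{AB}(z)-s_i^{AB}(z_i)\big).$$

We claim that

$$E\,e^{2\eta H_{AB}}\le e^{2\eta\psi_m(\eta)}.\tag{5}$$

If $\eta\le1/25$, this follows from convexity of the exponential and (4) with $\theta=2\eta$. Otherwise note that the partial derivatives of $s$ in $c_A,c_B,c_*$ are bounded by $3/2,\ 3/2,\ 3$. Replacing a training example therefore changes $s$ by at most $12\beta_m$. Apply Lemma 4 to $g_i=-\frac{2\eta}ms_i^{AB}(z_i)$, with $m\gamma=24\eta\beta_m$, and bound the denominators by (4) with $\theta=2\eta/m$. This proves (5).

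The minimizer $\rho$ is strictly positive, and stationarity gives $\rho(A)\propto\pi(A)e^{-\eta\,\partial_AQ(\rho)}$. Consequently

$$\frac{Y-KL}\eta=\sum_A\rho(A)\,\partial_AQ-\partial_{A_*}Q.$$

The right side is an average over $i$. With $\bar d=\sum_A\rho(A)d_A$ evaluated at $z_i$, its $i$-th term is

$$\bar d^{\,2}+2(c_*-y_i)\bar d+\frac12\sum_A\rho(A)d_A^2=\sum_{A,B}\rho(A)\rho(B)\,s_i^{AB}(z_i).$$

On the other hand,

$$R(c_{\rho,i},D)-R(c_{A_*,i},D)=\sum_{A,B}\rho(A)\rho(B)\,E_zw_i^{AB}(z).$$

By convexity of the loss, these identities give

$$\begin{aligned}R(B_\pi(S),D)-\frac1m\sum_iR(c_{A_*,i},D)&\le\frac Y\eta+\sum_{A,B}\rho(A)\rho(B)H_{AB}-\frac{KL}\eta\\&\le\frac Y\eta+\frac1{2\eta}\ln\sum_{A,B}\pi(A)\pi(B)e^{2\eta H_{AB}}.\end{aligned}$$

The last step is (2) for the product distributions, whose relative entropy is $2KL$. Take expectations, and use Jensen's inequality and (5). ■

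## 4 Transfer Risk Bounds

**The Meta-Algorithm.** Let $\pi_1$ be uniform on $\mathbf H$ and put $\alpha=1/(n+2)$. For $t=1,\dots,n$ set

$$\pi_{t+1}=(1-\alpha)\,\frac{\pi_t+\rho_{\pi_t,S_t}}2+\alpha\pi_1.\tag{6}$$

The algorithm $\mathbf A(\mathbf S)$ draws $t$ uniformly from $\{1,\dots,n+1\}$ and runs $B_{\pi_t}$. The members of $\mathbf H$ are used only as black boxes, and the old samples need not be kept.

**Theorem 6** *Fix $\eta>0$ and an environment, possibly with unequal sample sizes. Let*

$$X=\mathbf R(\mathbf A(\mathbf S),\mathcal E)-\min_{A\in\mathbf H}\mathbf R^-(A,\mathcal E).$$

*Then*

$$E_{\mathbf S}X\le\frac{2+2\ln K}{\eta(n+1)}+E\,\psi_m(\eta).$$

*Moreover, with $M=\max\{2,\ln(K(n+2))\}$ and probability at least $1-\delta$,*

$$X\le\frac{2+2\ln K+(4+2M)\ln(1/\delta)}{\eta(n+1)}+E\,\psi_m(\eta).$$

**Proof.** Let $A_*$ attain the minimum. For the analysis, draw one more sample $S_{n+1}$ and extend (6) to $t=n+1$. Put

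$$Y_t=\ln\frac{\rho_{\pi_t,S_t}(A_*)}{\pi_t(A_*)},\qquad U_t=\ln\frac{1+e^{Y_t}}2.$$

In this proof $E_t$ denotes expectation given $S_1,\dots,S_{t-1}$. Averaging Proposition 5 over the environment and over $t$ gives

$$X\le\frac1{\eta(n+1)}\sum_{t=1}^{n+1}E_tY_t+E\,\psi_m(\eta).\tag{7}$$

By (6), $\pi_{t+1}(A_*)\ge(1-\alpha)e^{U_t}\pi_t(A_*)$. Since $\pi_{n+2}(A_*)\le1$ and $(1-\alpha)^{n+1}\ge1/e$, we have

$$\sum_{t=1}^{n+1}U_t\le1+\ln K.\tag{8}$$

Integrating the inequality $\tanh u\ge u/(1+u)$, valid for $u\ge0$, shows that

$$2U_t=Y_t+2\ln\cosh\frac{Y_t}2\ge Y_t+\frac{Y_t^2}{4+2|Y_t|}.\tag{9}$$

The bound in expectation follows from (7), (8) and (9).

Because $\pi_t(A_*)\ge\alpha/K$, we have $Y_t\le M$. Put $Y_t'=\max\{Y_t,-2\}$ and $\theta=1/(4+2M)$. Then

$$2U_t\ge Y_t'+\theta Y_t'^2.$$

For $Y_t\ge-2$ this follows from (9). For $Y_t<-2$ it follows from $2U_t\ge-2\ln2\ge-2+4\theta$. Since $e^{-u-u^2}\le1-u$ for $|u|\le1/2$,

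$$E_te^{-2\theta U_t}\le1-\theta E_tY_t'\le e^{-\theta E_tY_t}.$$

Thus $\exp\big(\theta\sum_t(E_tY_t-2U_t)\big)$ has expectation at most one. Markov's inequality, (7) and (8) complete the proof. ■

**Proof of Theorem 1.** The first term of the bound in expectation is at most $5L/\eta$. For bounded loss choose

$$\eta=\min\Big\{\frac1{24\beta},\ \frac{\sqrt L}{m^{-1/2}+\beta}\Big\}.$$

For the square loss choose the better of $\eta=1/25$ and

$$\eta=\min\Big\{\frac m{25},\ \frac1{288\beta},\ \frac{\sqrt L}\beta\Big\}.$$

For the bounds in probability, make the same choices with the modified value of $L$. ■

**Unequal Sample Sizes.** Suppose $\beta_m\le\kappa/m$, as is typical of regularized algorithms. For bounded loss we then have $\psi_m(\eta)\le C\eta(1+\kappa)/m$ for every $\eta$, including when the penalty is $1$. Theorem 6 gives the expected excess risk

$$C\sqrt{(1+\kappa)\,L\,E[1/m]}.$$

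The common sample size is replaced by the harmonic mean.

**Infinite Sets of Algorithms.** We may apply Theorem 1 to an $\epsilon$-net of $\mathbf H$ for the distance $\sup_{S,z}|l(A(S),z)-l(A'(S),z)|$, at an extra cost of $\epsilon$. For an $O(1/m)$-stable family that is Lipschitz in $p$ bounded parameters, the resulting rate is $\sqrt{p\ln(nm)/(nm)}$.

## 5 Lower Bounds

We construct environments $\mathcal E_1,\dots,\mathcal E_K$ and stable algorithms $A_1,\dots,A_K$, where $A_k$ is suited to $\mathcal E_k$. We call $k$ the *key*, draw it uniformly, and bound the average excess risk from below.

The *gain* of an algorithm is the amount by which its transfer risk is smaller than that of the constant prediction $1/2$. For binary labels write $\sigma=2y-1$ and $f=2c(x)-1$. The gains for the absolute and square loss are respectively

$$\tfrac12E[\sigma f]\qquad\text{and}\qquad\tfrac14E[2\sigma f-f^2].\tag{10}$$

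If deleting an example changes $f$ by at most $\beta$, the algorithm is $\beta$-stable for both losses.

### 5.1 Hiding the Key

Start from a *base environment* that generates pairs $(\xi,\tau)$, where $\tau\in\{\pm1\}$ and $\xi$ is uniform on a fixed finite set in every task. For each example draw an independent uniform $\omega\in\{\pm1\}^K$. In $\mathcal E_k$ the input is $x=(\xi,\omega)$ and the label is $\sigma=\tau\omega_k$.

For an $m$-sample from the base environment define

$$J=2^mP(\tau_1,\dots,\tau_m\mid\xi_1,\dots,\xi_m),\qquad v=E[J\mid\xi_1,\dots,\xi_m],\qquad\chi=EJ.$$

Let $\mu$ be the conditional mean of a further $\tau$ from the same task, given its $\xi$ and the sample.

**Lemma 7** *On average over the key, every meta-algorithm has gain at most $\epsilon/2$ for the absolute loss and at most $\epsilon^2/4$ for the square loss, where*

$$\epsilon^2=\frac{4\chi^n}{K-1}\,E\big[(J+v)\mu^2\big].$$

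**Proof.** Let $f^*$ be the conditional mean of the test label, given the $n+1$ samples and the test input. By (10) it suffices to prove $Ef^{*2}\le\epsilon^2$.

Let $\Lambda_k$ be the product of the values of $J$ on the $n+1$ samples, computed with $\sigma\omega_k$ in place of $\tau$. Define $\mu_k$ by the same substitution in the last sample. The posterior probability of key $k$ is $q_k=\Lambda_k/\sum_j\Lambda_j$, and

$$f^*=\sum_kq_k\,\mu_k\,\omega_k^{\rm test}.$$

The signs $\omega_k^{\rm test}$ are independent of each other and of their coefficients. Hence

$$Ef^{*2}=E\sum_kq_k^2\mu_k^2=E\big[q_1\mu_1^2\mid\text{key }1\big].$$

Under key $1$, condition on all the pairs $(\xi,\tau)$. The signs $\sigma\omega_k$ with $k\ne1$ are then independent and uniform. So $\Lambda_2,\dots,\Lambda_K$ are independent, with mean one and second moment $V$, the product of the $n+1$ values of $v$. By Chebyshev's inequality their sum is below $(K-1)/2$ with probability at most $4V/(K-1)$. The conditional mean of $q_1$ is therefore at most $(2\Lambda_1+4V)/(K-1)$.

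Multiply by $\mu_1^2$ and take expectations. Each of the first $n$ samples contributes a factor $EJ=Ev=\chi$. ■

### 5.2 Proof of Theorem 2

**The Term Without Stability.** Let the base environment have a single task, in which $\tau$ has mean $b$ and is independent of $\xi$. Take $b^2=\min\{1,L/(2m)\}$. Then $\mu=b$ and $v=\chi=(1+b^2)^m$. Thus $\chi^{n+1}\le\sqrt K$ and $\epsilon^2\le Cb^2K^{-1/2}$.

Let $A_k$ ignore its sample and predict $f=\omega_k$ for the absolute loss, or $f=b\omega_k$ for the square loss. Its gain is $b/2$ or $b^2/4$. For $K\ge K_0$, Lemma 7 gives an excess risk of at least a constant times

$$\Phi_1=\min\{1,\sqrt{L/m}\}\qquad\text{or}\qquad\Phi_1=\min\{1,L/m\},\tag{11}$$

respectively. This bound holds for both benchmarks $\mathbf R^-$ and $\mathbf R$.

**The Stability Terms.** Fix $b\in(0,1]$ and an integer $1\le t<m$. Put $r=m-t$ and let $\xi$ be uniform on $\mathbb F_2^r$. With probability $b$ a base task is *active*, which means that $\tau=(-1)^{\langle w,\xi\rangle}$ for a vector $w$ drawn uniformly once for the task. Otherwise its labels are independent fair signs.

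Let $\nu$ be $m$ minus the rank of $\xi_1,\dots,\xi_m$. If the sample agrees with some parity function, then $J=1-b+b2^\nu$. Otherwise $J=1-b$. It follows that

$$v=1+b^2(2^\nu-1),\qquad J,v\le2^\nu,\qquad|\mu|\le b2^\nu.$$

The last bound holds because $|\mu|$ is at most the posterior probability that the task is active.

Counting linear relations among the $\xi_i$ gives $E2^\nu\le1+2^t$. Also, $\nu-t$ is the dimension of the subspace orthogonal to all the $\xi_i$. There are at most $4\cdot2^{j(r-j)}$ subspaces of dimension $j$, and each is orthogonal to the sample with probability $2^{-jm}$. Thus $P(\nu\ge t+j)\le4\cdot2^{-j^2}$, and $E8^\nu\le C8^t$. We conclude that

$$\epsilon^2\le\frac{Cb^2\,8^t\,(1+b^22^t)^n}{K}.\tag{12}$$

To define $A_k$, consider the classifiers $x\mapsto\omega_k(-1)^{\langle w,\xi\rangle}$. For a test input with $\xi\ne0$, let $e_+$ and $e_-$ be the smallest numbers of training errors among those classifiers that predict $+1$ and $-1$ there. For a parameter $a\le1$, the algorithm predicts

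$$f=\beta(e_--e_+),\quad\text{clipped to }[-a,a].$$

At $\xi=0$ it predicts $f=0$. Deleting an example lowers each of $e_+,e_-$ by zero or one, so $A_k$ is uniformly $\beta$-stable.

Train $A_k$ on $m-1$ examples of an active task of $\mathcal E_k$. The correct label has error count zero, so $\sigma f\ge0$. If $\xi\ne0$, there are $2^{r-1}$ classifiers that predict the wrong label, and each has a $\mathrm{Binomial}(m-1,1/2)$ number of errors. Put $d=1+\lfloor(t-1)/\log_2m\rfloor$. The probability that one of them has fewer than $d$ errors is at most

$$2^{r-1}\,m^{d-1}\,2^{-(m-1)}=2^{-t}m^{d-1}\le\tfrac12.$$

Since $P(\xi\ne0)\ge1/2$, we get $\sigma f=a$ with probability at least $1/4$ whenever $a\le\beta d$. Inactive tasks contribute zero to $E[\sigma f]$. Therefore

$$E[\sigma f]\ge ab/4,\qquad Ef^2\le a^2.$$

The gain of $A_k$ is at least $ab/8$ for the absolute loss. If $a\le b/4$, it is at least $ab/16$ for the square loss.

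*Case $L\le5$.* Take $t=d=1$ and $b^2=\min\{1,L/4\}$. By (12) and $K\ge m^2$,

$$\epsilon^2\le Cb^2K^{-1/2}\le CL/m.$$

Every meta-algorithm thus has gain at most $C\Phi_1$. Take $a=\beta$ for the absolute loss and $a=\min\{\beta,b/4\}$ for the square loss. The excess risk is at least

$$\Phi_2/C-C\Phi_1,\tag{13}$$

where $\Phi_2=\beta\sqrt L$ or $\Phi_2=\min\{\beta\sqrt L,L\}$, respectively. One of the two constructions, (11) or (13), therefore gives an excess of order $\Phi_1+\Phi_2$. This proves statement 1, and statement 2 for $L\le5$.

*Case $L>5$.* If $L\ge m$, then (11) suffices. Otherwise take $b=1$, $t=\lfloor L/5\rfloor$ and $a=\min\{1/4,\beta d\}$. By (12),

$$\epsilon^2\le C\,8^{t(n+1)}/K\le CK^{-1/2}\le C/m.$$

Since $d\ge L/(C\ln m)$, we obtain (13) with $\Phi_2=\min\{1,\beta L/\ln m\}$ for both losses. Together with (11), this proves statement 2.

**The Last Example.** For statement 3 let $q$ be a large prime, and let $x=(\xi,\omega)$ be uniform on $\mathbb F_q\times\mathbb F_q^K$. A task of $\mathcal E_k$ is given by a uniform polynomial $P$ of degree less than $m$. Its label $y$ is the residue of $P(\xi)+\omega_k$ in $\{0,\dots,q-1\}$, divided by $q-1$.

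From $m$ examples with distinct $\xi$ and labels on this grid, $A_k$ interpolates $P$, computes the resulting label $\hat y$ of the test input, and predicts

$$\tfrac12+\tfrac\beta2\big(\hat y-\tfrac12\big).$$

On all other samples it predicts $1/2$. All predictions lie within $\beta/4$ of $1/2$, so $A_k$ is $\beta$-stable. As $q\to\infty$, the probability of a repeated $\xi$ in any of the samples tends to zero, and the gain of $A_k$ is at least $\beta/C$.

Without repetitions, the observed labels are independent and uniform under every key. The posterior of the key is then uniform. The test label is a uniform choice among $K$ candidate values, which are independent and uniform on the grid because the $\omega_k^{\rm test}$ are.

Let $F_K$ be the empirical distribution function of these candidates, and $F$ the distribution function of the uniform law on the grid. The prediction $1/2$ is optimal under $F$, and both losses are $2$-Lipschitz in $y$. So every meta-algorithm has gain at most

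$$2E\int_0^1|F_K-F|+o(1)\le K^{-1/2}+o(1).$$

For $K\beta^2\ge K_0$ and large $q$, this is at most half the gain of $A_k$. ■

## 6 Comparison to Other Results

### 6.1 Comparison to Transfer Risk Bounds

The bounds of [3], [16], [17], [19], [22] and [2] add a task-level term, typically of order $n^{-1/2}$, to a within-task term. Theorem 4 of [16] and Chen et al. [6] remove the within-task term by validation, and keep $n^{-1/2}$. Riou et al. [23] obtain a task-level term of order $1/n$ for learning the prior of a Gibbs algorithm, in addition to a within-task term. For the square loss, ordinary aggregation [15] with tasks as data points gives the rate $L$. Theorems 1 and 2 identify $\sqrt L$ and $L$ as the optimal rates for unstable algorithms, and determine how stability improves them. Bounds for unequal sample sizes are studied in [26].

Rates involving the product $nm$ are known under a shared representation and a diversity condition [8], [25], and for tasks already seen in training [9]. The closest distribution-free result is the reduction of improper meta-learning to multi-task learning by Aliakbarpour et al. [1]. It concerns shared representations, competes with the best hypothesis for each task, and retains the within-task cost of learning that hypothesis. Theorem 1 competes with arbitrary stable algorithms, and its right side tends to zero with $n$ at fixed $m$. We know of no earlier matching upper and lower bounds in terms of $\beta$.

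Holding out examples does not give Theorem 1. Reserving $t$ examples of each task for validation leads to a bound of order $t\beta+\sqrt{L/t}$. At $\beta=1/m$ this is at best $(L/m)^{1/3}$, compared with $(L/m)^{1/2}$.

Our bounds concern excess risk. They do not estimate the transfer risk itself, which in general has an uncertainty of order $n^{-1/2}$. They also average over the new task, which distinguishes our setting from that of the impossibility results for a fixed target in [12].

### 6.2 Origin of the Techniques

Up to logarithmic factors, inequality (3) follows from the work of Feldman and Vondrák [10] and Bousquet, Klochkov and Zhivotovskiy [5]. We recall that the logarithm was removed in the preprint [20], which we cite from memory. We claim no priority for (3) or for the device of counting fixed points. The product form in Lemma 4 is what we need for the square loss.

Weighting models by leave-one-out performance goes back to Geisser and Eddy [11]. Our posterior for the square loss is a leave-one-out version of Q-aggregation [15]. The update (6) combines Soft-Bayes [21] with fixed share [13], and the use of the quadratic term in (9) follows the idea of [14]. The stable algorithms in section 5.2 resemble the distance-to-instability construction from differential privacy [24]. The pooling step in the next section is the symmetry argument of [1].

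## 7 A Meta-Algorithm for Regression

### 7.1 Kernels and Pooling

Let the inputs lie in the unit ball of a separable Hilbert space, and let $y\in[0,1]$. We use the square loss without clipping. Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and define the set of symmetric operators

$$\mathcal W=\{W=aI+W_0:\ 0\le a\le1,\ \|W_0\|_2\le1,\ 0\preceq W\preceq I\}.$$

The kernels of CP-Regression [16] are $\langle x,Wx'\rangle$ with $W=(1-\mu)I+\mu W_1$, where $0\le\mu\le1$ and $W_1$ is positive with trace at most one. They belong to $\mathcal W$. Scaling $W$ down accounts for every regularization parameter larger than $\lambda$.

Let $\hat\Sigma$ and $\hat b$ be the sample means of $xx^\top$ and $yx$. Regularized least squares regression with kernel $W$ returns the linear functional

$$A_W(S)=P_W(\hat\Sigma)\,\hat b,\qquad P_W(\Sigma)=(W\Sigma+\lambda I)^{-1}W.$$

Since $P_W(\Sigma)=W^{1/2}(W^{1/2}\Sigma W^{1/2}+\lambda I)^{-1}W^{1/2}$, this operator is symmetric with norm at most $1/\lambda$. The resolvent identity gives

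$$P_W(\Sigma)-P_{W'}(\Sigma)=\lambda^{-1}\big(I-P_W(\Sigma)\Sigma\big)(W-W')\big(I-\Sigma P_{W'}(\Sigma)\big).\tag{14}$$

Given a new sample $S_{n+1}$, the algorithm $\mathbf A(\mathbf S)$ chooses

$$\hat W\in\arg\min_{W\in\mathcal W}\sum_{t=1}^{n+1}l_{loo}(A_W,S_t),$$

breaking ties symmetrically in the samples. The minimum exists because the objective is weakly continuous in $(a,W_0)$ on a weakly compact set. The algorithm returns the average of the hypotheses $A_{\hat W}(S_{n+1}^{\setminus i})$.

### 7.2 Analysis

Write $\theta=(a,W_0)$, an element of a Hilbert space with $\|\theta\|\le\sqrt2$. For a task $D$, let $\Sigma=Exx^\top$ and $b=Eyx$.

**Lemma 8** *For every task $D$ and sample $S$ there is a linear map $T$ into a Hilbert space such that*

$$|G(A_W,S,D)-G(A_{W'},S,D)|\le\|T(\theta-\theta')\|\qquad(W,W'\in\mathcal W)$$

*and $\|T\|_2\le C\lambda^{-6}s$, where $s=\|\Sigma-\hat\Sigma\|_2+\|b-\hat b\|+1/m$.*

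**Proof.** Let $\Sigma_i,b_i$ be the empirical moments of $S^{\setminus i}$. Put $h=A_W(S)$ and $d_i=A_W(S^{\setminus i})-h$. Subtracting the normal equations gives

$$d_i=P_W(\Sigma_i)\big[(b_i-\hat b)-(\Sigma_i-\hat\Sigma)P_W(\hat\Sigma)\hat b\big],$$

where $\|b_i-\hat b\|$ and $\|\Sigma_i-\hat\Sigma\|_2$ are at most $2/(m-1)$. Set $F_i=\Sigma-x_ix_i^\top$ and $f_i=b-y_ix_i$. Up to a term independent of $W$, the quantity $G(A_W,S,D)$ equals

$$h^\top(\Sigma-\hat\Sigma)h-2(b-\hat b)^\top h+\frac1m\sum_i\big(2d_i^\top F_ih+d_i^\top F_id_i-2f_i^\top d_i\big).$$

Substitute the formulas for $h$ and $d_i$, and normalize the factors. The result is a linear combination of scalar products

$$M_0P_W(N_1)M_1\cdots P_W(N_k)M_k,\qquad k\le4,$$

whose coefficients have absolute sum at most $Cs$. Here each $N_j$ is $\hat\Sigma$ or some $\Sigma_i$, the factors $M_0$ and $M_k$ are a row and a column vector, and all $M_j,N_j$ have Hilbert–Schmidt norm at most one. Neither they nor the coefficients depend on $W$.

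In such a product, replace $W$ by $W'$ one factor at a time. By (14), the $j$-th replacement changes the value by at most

$$\lambda^{-6}\sum_{U\in\{M_{j-1},N_j\}}\ \sum_{V\in\{M_j,N_j\}}\|U(W-W')V\|_2.$$

Three powers of $1/\lambda$ come from (14), and at most three from the other factors. Collecting terms and using the Cauchy–Schwarz inequality,

$$|G(A_W,S,D)-G(A_{W'},S,D)|\le\lambda^{-6}\Big(Cs\sum_j\alpha_j\|U_j(W-W')V_j\|_2^2\Big)^{1/2},$$

with $\alpha_j\ge0$, $\sum_j\alpha_j\le Cs$ and $\|U_j\|_2,\|V_j\|_2\le1$. The right side defines $T$. Each map $\theta\mapsto U(aI+W_0)V$ has squared Hilbert–Schmidt norm at most $\|UV\|_2^2+\|U\|_2^2\|V\|_2^2\le2$. This gives the bound on $\|T\|_2$. ■

We use Maurer's vector-contraction inequality [18]. It states that, if real functions $u_t$ and $\ell_2$-valued functions $\phi_t$ on a countable set satisfy $|u_t(\theta)-u_t(\theta')|\le\|\phi_t(\theta)-\phi_t(\theta')\|$, then for independent uniform signs

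$$E\sup_\theta\sum_t\varepsilon_tu_t(\theta)\le\sqrt2\,E\sup_\theta\sum_{t,j}\varepsilon_{tj}\,\phi_t(\theta)_j.$$

By continuity it applies to our separable parameter set. For linear maps $\phi_t=T_t$ and $\|\theta\|\le\sqrt2$, the right side is at most $2(\sum_t\|T_t\|_2^2)^{1/2}$.

**Proof of Theorem 3.** The pairs $(D_t,S_t)$, $t\le n+1$, are independent and identically distributed, and $\hat W$ is symmetric in them. By convexity of the loss and this symmetry,

$$\begin{aligned}E\,\mathbf R(\mathbf A(\mathbf S),\mathcal E)&\le\frac1{n+1}E\sum_t\big[l_{loo}(A_{\hat W},S_t)+G(A_{\hat W},S_t,D_t)\big]\\&\le\inf_W\mathbf R^-(A_W,\mathcal E)+\frac1{n+1}E\sup_W\sum_tG(A_W,S_t,D_t).\end{aligned}$$

For fixed $W$ the last summands are independent with mean zero. Symmetrization, vector contraction and Lemma 8 bound the last term by

$$\frac4{n+1}\,E\Big(\sum_t\|T_t\|_2^2\Big)^{1/2}\le C\lambda^{-6}\sqrt{\frac{Es^2}{n+1}}.$$

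Given $(D,m)$, both $\|\Sigma-\hat\Sigma\|_2^2$ and $\|b-\hat b\|^2$ have mean at most $1/m$. Hence $Es^2\le C\,E[1/m]$. This proves the theorem, with the harmonic mean in place of $m$ if the sample sizes are unequal. ■

For fixed $\lambda$, the dimension-free bounds for trace-bounded kernels in [17] and [7] have order $n^{-1/2}+m^{-1/2}$. Theorem 3 replaces this sum by a product. Using $\mathbf R$ as the benchmark adds only the stability term of order $1/m$. The dependence on $\lambda$ is worse than in those bounds, and we have not tried to optimize it.

## 8 Conclusion

Uniform stability determines how much each task contributes to meta-learning. When $\beta\le m^{-1/2}$, the optimal rate for bounded losses is that of $nm$ independent examples, in every environment. Beyond this point a task is worth $\beta^{-2}$ examples. We leave two questions open.

1. Our bounds differ by a factor $\ln m$ when there are fewer than $\ln K$ tasks, and the lower bounds require $K\ge m^2$. What is the exact rate in the remaining ranges?

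2. Theorem 1 runs every member of $\mathbf H$, and Theorem 3 requires a global minimization. For which continuous families can these rates be attained in polynomial time?
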